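# Avoiding a Conformal Unsafe Region: A Phase Transition for the Failure Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor conformal prediction turns $N$ recorded failures into a region that contains a fraction $1-\epsilon$ of future failures. We ask how often a robot still fails once it is kept out of this region, and whether more data help. For a noisy robot in $\mathbb R^p$ and fixed $\epsilon$, the benefit disappears as $N$ grows: the failure rate converges to that of the unprotected robot. This holds for every short-range shield that does not stall. For the reflecting safety filter and $\epsilon=N^{-\gamma}$, we find a transition at $\gamma=1/(p-1)$. Below it the failure rate has a positive limit, which we identify. For $1/(p-1)<\gamma<1$ the rate is $\epsilon N^{1/(p-1)+o(1)}$. Some loss is unavoidable for any score, since the filtered failure rate is at least a constant times a fractional power of the probability of an unannounced failure. We also prove a distribution-free negative result for noiseless optimal planners. A small change to the calibrated radius removes the leak.

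## I. Introduction

Feldman, Vincent, Adang, Low and Schwager [1] learn robot safety from a person who stops unsafe runs. From the stopped states they build a suspected unsafe sublevel (SUS) region $C(\epsilon)$. If the policy fails with probability $\beta$, then it fails without entering $C(\epsilon)$ with probability at most $\epsilon\beta$.

It is tempting to use this region as a constraint. In [1] that reduced the collision rate only from 52% to 32%, with $\epsilon=0.1$ and $N=25$. The authors attribute this to distribution shift and use a look-ahead backup controller instead. One might still expect the constraint to work with enough labels. We therefore ask: *what is the failure rate of a robot that avoids $C(\epsilon)$, as a function of $N$ and $\epsilon$?*

The answer depends on a special feature of stop feedback. A continuous trajectory first becomes unsafe on the boundary of the unsafe set, so the data lie on a hypersurface. Calibration leaves a fraction $\epsilon$ of this surface uncovered, and more data split that fraction into more and smaller pores. A robot that is turned away from the region soon finds one of them.

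Our contributions are:

- A phase diagram for the failure rate under a reflecting safety filter, including a choice of radius that seals the boundary (Theorem V.1).
- A lower bound on that failure rate for arbitrary regions, regardless of score or calibration (Theorem V.2).
- A proof that short-range shields rescue a vanishing fraction of alerted runs, for both scores of [1] (Theorem VI.1).
- A finite-sample, distribution-free analogue for constrained planners (Theorem VII.1).

## II. Literature Review

### A. Conformal Prediction under Policy Change

Conformal warning systems [1], [2] are calibrated for a fixed policy, and it is known that changing the policy can invalidate them. Kushwaha and Biron [3] document this for calibrated barrier margins. Mirzaeedodangeh et al. [4] restore validity by collecting new data after each policy update and adding a sensitivity margin. Prinster et al. [5] calibrate a bound on the likelihood ratio between the new and old policies. Total variation bounds [6] give no useful guarantee for a hard constraint, which moves every remaining error outside the region.

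These works observe, bound or control the shift. We compute its effect when the calibrated region itself causes it. We know of no earlier limit or rate for this problem.

### B. Perforated Walls and Random Coverings

Berg and Purcell [7] showed that many small absorbing patches can absorb almost as well as a whole surface. This is the mechanism behind our results. It has been developed in homogenization theory [8], [9], including for sieves whose holes form a stationary marked point process [10], and we use the energy method from that literature. Our pores are instead the gaps between overlapping solid balls, with nonuniform intensity and a radius computed from the same sample.

The scale $(\log N/N)^{1/\text{dimension}}$ for nearest neighbor links and complete coverage is classical [11]–[13]. Lemma A.1 and part (c) of Theorem V.1 are versions of those results, proved here for completeness.

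Theorem V.2 has a planar predecessor in the Ahlfors–Beurling bound of harmonic measure by extremal distance [14]. Its proof borrows the idea that two subharmonic functions with disjoint supports cannot both decay slowly [15].

## III. Overview of Nearest Neighbor Conformal Prediction

Let $D=\{x_1,\dots,x_N\}$ be IID error states with law $F$, and let $D_G$ be a set of safe states. The *unsafe-only* and *unsafe-safe* scores of [1] are

$$S(x)=\min_i|x-x_i|,\qquad S(x)=\min_i|x-x_i|^2-\min_{y\in D_G}|x-y|^2 .$$

Let $\alpha_i$ be the score of $x_i$ computed with $x_i$ removed from $D$. For $1/(N+1)\le\epsilon<1$, set

$$r=\alpha_{(k)},\qquad k=\lceil(N+1)(1-\epsilon)\rceil,\qquad C(\epsilon)=\{S\le r\}.$$

Then $\mathbb E F(C(\epsilon))\ge1-\epsilon$ [1]. Equivalently, $r$ is the $n$-th largest $\alpha_i$, where $n=\lfloor(N+1)\epsilon\rfloor\ge N\epsilon/2$.

The unsafe-only region is the union of the closed balls $B(x_i,r)$. Write $m=p-1\ge1$. Suppose the data lie on a compact set $\Gamma$ whose $s$-separated subsets have at most $K_0s^{-m}$ points for $s\le\operatorname{diam}\Gamma$. Smooth and polyhedral hypersurfaces have this property. The points with $\alpha_i\ge r$ are $r$-separated, so for every sample

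$$r\le\bar r:=\big(2K_0/(\epsilon N)\big)^{1/m}.\tag{1}$$

## IV. Problem Setting

The robot moves in a bounded, connected, smooth domain $\Omega\subset\mathbb R^p$. Its boundary is the disjoint union of two nonempty compact hypersurfaces: $\Gamma$, which bounds the unsafe set $\mathcal A$, and $\Gamma_g$, which bounds the goal. From $x_0\in\Omega$, the nominal closed loop follows

$$dX=b(X)\,dt+\sigma(X)\,dW\tag{2}$$

until it reaches $\partial\Omega$. The coefficients are smooth and $\sigma\sigma^T$ is positive definite. The error distribution $F$ then has a smooth positive density $f$ on $\Gamma$. Put $\phi=f/\min f$.

Let $\delta$ be the distance to $\Gamma$ and $\nu$ the inward unit normal. Fix $s_0$ so small that the coordinates $(z,s)\mapsto z+s\nu(z)$ parametrize the collar $\{\delta\le2s_0\}$ of $\bar\Omega$, that the collar misses $x_0$ and $\Gamma_g$, and that

$$|\langle\nu(z),z-z'\rangle|\le|z-z'|^2/(2s_0)\qquad(z,z'\in\Gamma).\tag{3}$$

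Positive constants $K,c$ may depend on the system and on fixed parameters, but not on $N$ or the region. "With high probability" (w.h.p.) refers to the data as $N\to\infty$. Failure rates are conditional on the data unless stated otherwise.

Let $u(x)$ be the nominal failure probability from $x$, so that $\beta=u(x_0)$. It is smooth up to the boundary, and therefore

$$1-u\le K\delta,\qquad u\le K\operatorname{dist}(\cdot,\Gamma_g).\tag{4}$$

For a closed region $C$, let $q_C(x)$ be the nominal probability of a *silent failure*, meaning that the robot reaches $\Gamma$ without touching $C$. Write $\eta_C=q_C(x_0)$. The warning guarantee of [1] reads $\mathbb E\eta_{C(\epsilon)}\le\epsilon\beta$.

## V. Safety Filtering

In this section the policy follows a potential field, so $b=-\nabla V$ and $\sigma=\sqrt2I$. The *safety filter* applies the least push that keeps the robot out of the interior of $C$. That is, the diffusion is normally reflected at $\partial C$. Let $v_C(x)$ be its failure probability, and let $\beta_C=v_C(x_0)$.

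Call a closed region $C$ *regular* if its complement is Lipschitz, $\partial C\cap\Gamma$ has finite $(p-2)$-dimensional measure, and $C\cap\bar\Omega\subset\{\delta<s_0/2\}$. A finite union of small equal balls centered on $\Gamma$ is regular for all but finitely many radii. An exceptional radius may be increased by an arbitrarily small amount, which affects none of our estimates.

We use the standard Dirichlet principle for reflected diffusions [16], [17]. For regular $C$, the function $v_C$ minimizes

$$\int_{\Omega\setminus C}|\nabla v|^2e^{-V}dx\tag{5}$$

over $v\in H^1(\Omega\setminus C)$ with $v=1$ on $\Gamma\setminus C$ and $v=0$ on $\Gamma_g$. Denote the minimum by $E_C$.

### A. Main Result

For $\lambda>1$, let $u_\lambda$ minimize the same energy over all of $\Omega$, with value $1$ on $\{\phi<\lambda\}$ and $0$ on $\Gamma_g$. It describes a robot that fails on $\{\phi<\lambda\}$ and is reflected by the rest of $\Gamma$.

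**Theorem V.1 (Phase Diagram).** *Let $\epsilon=N^{-\gamma}$ with $0<\gamma\le1$, and let $r$ be the unsafe-only radius. Fix $\kappa\ge1$, and put $C=\bigcup_iB(x_i,\kappa r)$ and $\theta=\gamma\kappa^m$.*

*(a) If $\theta<1/m$ and $\lambda=1/(m\theta)$ is not a critical value of $\phi$, then $\beta_C\to u_\lambda(x_0)>0$ in probability. In particular, $\beta_C\to\beta$ when $\theta<1/(m\max\phi)$.*

*(b) If $1/m<\theta<1$, then $\log\beta_C/\log N\to1/m-\theta$ in probability.*

*(c) If $\theta>1$, then w.h.p. $\Gamma$ lies in the interior of $C$, and $\beta_C=0$.*

Proofs not given in the text are in the Appendix. By Sard's theorem, the condition on $\lambda$ excludes only a null set of values.

The SUS region is the case $\kappa=1$. Its failure rate has a positive limit for $\gamma<1/m$, even though its coverage tends to one. For $1/m<\gamma<1$,

$$\beta_{C(\epsilon)}=\epsilon\,N^{1/(p-1)+o(1)}.$$

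In the plane this second range is empty. Informally, there are about $\epsilon N$ pores of width about $r\approx N^{-1/m}$. Each contributes its area $r^{p-1}$ to the miscoverage, but its capacity $r^{p-2}$ to the filtered failure rate.

Part (c) gives a repair that needs no knowledge of $f$: take the largest nearest neighbor distance and multiply it by any fixed $\kappa>1$. The radius is still $O((\log N/N)^{1/m})$. By (4), so is the probability that a safe nominal run touches the region.

### B. Extension to Arbitrary Regions

One might hope that a better score makes $\beta_C$ comparable to $\eta_C$. This is impossible.

**Theorem V.2 (Universal Amplification).** *There are $c>0$ and $\vartheta\in(0,1)$, depending only on $\Omega$, $V$, $x_0$ and $s_0$, such that every regular region satisfies*

$$\beta_C\ge c\,\eta_C^{\,1-\vartheta}.$$

Thus, for any family of regular regions whose warning guarantee is tight up to a constant, $\beta_C/(\epsilon\beta)\to\infty$ as $\epsilon\to0$.

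## VI. Short-Range Shields

Next we show that the leak is not peculiar to reflection. We return to the general dynamics (2), fix $\epsilon$, and replace $C(\epsilon)$ by its intersection $C$ with $\bar\Omega$.

**Definition VI.1 (Shield).** A *shield of range $\ell$* is a nonanticipating modification of the dynamics with continuous paths and the following property. From time zero, and from any stopping time at which it is farther than $\ell$ from $C$, the robot follows (2) until it next touches $C$ or the run ends.

After an alert the shield may act arbitrarily within distance $\ell$ of $C$, and it may even know $\mathcal A$. The safety filter has range zero.

For the unsafe-safe score, assume that $D_G$ is independent of $D$ and consists of $M\asymp N$ IID batches of bounded size. Assume that the mean measure of a batch has a density $g$ that is bounded below on compact subsets of $\Omega$ and satisfies $g\asymp\delta^2$ on the collar. This holds when safe runs are recorded at a fixed finite set of positive times, because the killed transition density and $1-u$ both vanish linearly at $\Gamma$.

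**Theorem VI.1 (Vanishing Rescue Probability).** *Let $\rho=N^{-1/m}$ for the unsafe-only score and $\rho=N^{-1/(p+2)}$ for the unsafe-safe score. W.h.p., for every $\ell\ge0$ and every shield of range $\ell$,*

$$\Pr(\text{the robot touches }C\text{ and then reaches the goal safely})\le e^{K\sqrt{\log N}}(\ell+\rho).$$

**Corollary VI.1.1.** *If $\ell\le N^{-c}$ and shielded runs end almost surely, the shielded failure rate converges to $\beta$ in probability.*

*Proof.* The probability of success after an alert tends to zero. By Lemma A.5, $C$ lies in a collar of vanishing width. Hence, by (4), the probability of success without an alert tends to $1-\beta$. ∎

## VII. Constrained Planning

An optimal planner finds the pores without any noise. In this section we drop (2). Let $F$ be *any* distribution on a set $\Gamma$ with the packing property of Section III, and use the unsafe-only score. Fix a start state, a family of feasible trajectories, and a cost $J$.

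**Theorem VII.1 (Planning through the Region).** *Suppose that, for some $J_0$ and $K_1$:*

*(i) every feasible trajectory of cost at most $J_0$ reaches $\mathcal A$;*

*(ii) some random feasible trajectory $\tau$ has cost at most $J_0$ and satisfies $\Pr(\operatorname{dist}(z,\tau)\le s)\le K_1s^m$ for all $z\in\Gamma$ and $s>0$.*

*Let $\Lambda=2K_0K_1/\epsilon$ and $N\ge2\Lambda$. With probability at least $1-\Lambda^2e^{4\Lambda}/N$, some trajectory of cost at most $J_0$ avoids $C(\epsilon)$. Every optimal plan constrained to avoid the interior of $C(\epsilon)$ then reaches $\mathcal A$.*

*Proof.* Take $\tau$ independent of $D$. Let $T$ be its closed $\bar r$-neighborhood, and let $T'$ be an independent copy. By (1), it suffices that $Z=\Pr(T\cap D=\emptyset\mid D)$ be positive.

Each $z\in\Gamma$ lies in $T$ with probability at most $\Lambda/N$. Jensen's inequality gives

$$\mathbb EZ=\mathbb E(1-F(T))^N\ge(1-\Lambda/N)^N\ge e^{-2\Lambda}.$$

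Also $\mathbb EZ^2=\mathbb E(1-F(T\cup T'))^N$, and

$$1-F(T\cup T')\le(1-F(T))(1-F(T'))+F(T\cap T').$$

The map $t\mapsto t^N$ is increasing and $N$-Lipschitz on $[0,1]$. Hence $\operatorname{Var}Z\le N\,\mathbb EF(T\cap T')\le\Lambda^2/N$. Chebyshev's inequality finishes the proof. ∎

Condition (i) holds, for example, for linear dynamics and a strongly convex cost when the optimal trajectory enters the interior of $\mathcal A$. Condition (ii) follows from controllability.

**Proposition VII.2 (Controllable Systems).** *Consider a smooth control system on a finite horizon, with unconstrained bounded inputs, a free terminal state, and a cost continuous in the supremum norm of the input. Suppose the optimal trajectory avoids $\Gamma$ on $[0,t_0]$ and its linearization is controllable there. Then (ii) holds for every $J_0$ above the optimal cost.*

Suppose (i) and (ii) hold for almost every start from which the nominal planner fails. By bounded convergence, the constrained failure rate, averaged over starts and data, is then at least $\beta-o(1)$ whenever $\epsilon\log N\to\infty$.

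## VIII. Conclusion

Conformal calibration controls the probability of the uncovered part of the boundary. Once the robot reacts to the region, failure is governed by the capacity of that part. For the SUS region the two differ by a factor $N^{1/(p-1)+o(1)}$, until the failure rate saturates. A region meant for avoidance should therefore be chosen to seal the boundary, and a slightly inflated maximal nearest neighbor radius does so.

## IX. Limitations

We use continuous time and exact stop labels. Sections V and VI also require noise in every coordinate, a smooth boundary, and no time-out. They are asymptotic, so they do not predict the collision rates observed in [1] at $N=25$. The look-ahead backup controller of [1] acts before contact with the region and is not covered by Definition VI.1. We do not treat the critical cases $\theta\in\{1/m,1\}$ or find the best exponent in Theorem V.2.

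## Appendix: Proofs

Call a set *empty* if it contains no error state. Multinomial counts are negatively associated [18]. So for $j$ disjoint sets, each of $F$-mass at most $a$,

$$\Pr(\text{none is empty})\le\exp\big(-j(1-a)^N\big).\tag{6}$$

Call $z\in\Gamma$ a *$w$-pore* if the column $\{(z',s):|z'-z|\le w,\ 0\le s\le s_0\}$ misses $C$. By (3),

$$|z'+s\nu(z')-x_i|^2\ge(1-s/s_0)|z'-x_i|^2.$$

Balls of radius $t$ centered on $\Gamma$ do not reach heights $s>t$. This gives the following fact.

**(P)** Fix $L>1$ and let $t$ be small. If $C$ is a union of balls of radius at most $t$ about the $x_i$, and $B(z,Lt)$ is empty, then $z$ is an $(L-1)t/2$-pore.

Let $\omega_m$ be the volume of the unit ball in $\mathbb R^m$, and define $\rho_a$ by $N\omega_m(\min f)\rho_a^m=a\log N$. Uniformly in $z\in\Gamma$,

$$F(B(z,\rho_a))=(a\phi(z)+o(1))\frac{\log N}{N},\qquad\Pr(B(z,\rho_a)\text{ is empty})=N^{-a\phi(z)+o(1)}.\tag{7}$$

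Lemmas A.1–A.3 are in the setting of Theorem V.1.

**Lemma A.1 (Radius).** *If $0<a<\theta<a'$, then $\rho_a<\kappa r\le\rho_{a'}$ w.h.p.*

*Proof.* Since $\kappa\rho_a=\rho_{\kappa^ma}$, assume $\kappa=1$. Let $Y_a=\#\{i:\alpha_i>\rho_a\}$. Then $r>\rho_a$ exactly when $Y_a\ge n$, and $n\asymp N^{1-\gamma}$. Since $\min\phi=1$, (7) gives $\mathbb EY_a=N^{1-a+o(1)}$. Markov's inequality for $Y_{a'}$ gives the upper bound.

For the lower bound, expand $Y_a^2$ over pairs of sample points. Pairs more than $2\rho_a$ apart have disjoint balls $B,B'$, and $1-F(B)-F(B')\le(1-F(B))(1-F(B'))$. They contribute at most $(1+o(1))(\mathbb EY_a)^2$ in expectation. The counted points are $\rho_a$-separated, so the other pairs contribute at most $K\mathbb EY_a$. Thus $Y_a/\mathbb EY_a\to1$ in probability, while $\mathbb EY_a/n\to\infty$. ∎

**Lemma A.2 (Few Pores).** *Let $Z\subset\Gamma$ be compact with $\phi\ge\phi_0$ on $Z$, and let $\zeta>0$. W.h.p. there is a Lipschitz function $0\le\psi\le1$, equal to $1$ on $Z\setminus C$ and $0$ on $\Gamma_g$, with*

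$$\int_\Omega|\nabla\psi|^2\le N^{1/m-\theta\phi_0+\zeta}.$$

*If $\theta\phi_0>1$, then w.h.p. $Z$ lies in the interior of $C$.*

*Proof.* Choose $a'<a<\theta$ close to $\theta$, and put $w=\rho_a-\rho_{a'}=N^{-1/m+o(1)}$. Take a $w$-net of $Z$ with $O(w^{-m})$ points. Call a net point *vacant* if its $\rho_{a'}$-ball is empty. By (7), the expected number of vacant points is at most $N^{1-a'\phi_0+o(1)}$.

When $\kappa r>\rho_a$, each point of $Z$ outside the interior of $C$ is within $w$ of a vacant point. This proves the last claim.

At each vacant point place a $1/w$-Lipschitz bump, equal to $1$ within distance $w$ and $0$ beyond $2w$. Let $\psi$ be their maximum. Each bump has energy $O(w^{p-2})=N^{-1+1/m+o(1)}$, so Markov's inequality gives the bound. ∎

**Lemma A.3 (Many Pores).** *Let $Q\subset\Gamma$ be a closed coordinate cube on which $\phi\le\phi_1$, where $\theta\phi_1<1$, and let $\zeta>0$. There is $s_N\to0$ such that w.h.p.*

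$$\int_Qy(z,s)^2dz\le K\big(N^{\theta\phi_1-1/m+\zeta}+s\big)\int_{\Omega\setminus C}|\nabla y|^2$$

*for all $s\in[s_N,s_0]$ and all $y\in H^1(\Omega\setminus C)$ vanishing on $\Gamma\setminus C$.*

*Proof.* We may assume $\theta\phi_1+\zeta<1$. Choose $\theta<a<a'$ with $a'\phi_1<\theta\phi_1+\zeta/4$. Divide $Q$ into cubes of side $h$, where $h^m\asymp N^{\theta\phi_1-1+\zeta/2}$.

Each cube holds $N^{\theta\phi_1+\zeta/2-o(1)}$ disjoint surface balls of radius $\rho_{a'}$. By (6), (7) and a union bound, w.h.p. every cube holds an empty one. Also $\kappa r\le\rho_a$ w.h.p. By (P), every cube $Q'$ then contains a cube $Q''$ of side $w\asymp\rho_a$ such that $Q''\times[0,s_0]$ misses $C$.

Work in collar coordinates, which changes norms by bounded factors. Put

$$B_0=Q''\times(\rho_a,\rho_a+w),\qquad B=Q'\times(\rho_a,\rho_a+h).$$

Both miss $C$. Let $A$ be the $L^2$ norm of $\nabla y$ over the part of $\Omega\setminus C$ in $Q'\times(0,s_0)$, and let bars denote averages.

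Integrating upward from $Q''$, where $y=0$, gives $|\bar y_{B_0}|\le Kw^{1-p/2}A$. Join $B_0$ to $B$ by $O(\log N)$ nested cubes whose sides at most double. By Poincaré's inequality, successive averages differ by at most $Kw^{1-p/2}A$. Hence

$$h^m\bar y_B^{\,2}\le Kh^mw^{2-p}(\log N)^2A^2\le N^{\theta\phi_1-1/m+\zeta}A^2.$$

Take $s\ge s_N:=\rho_a+h$. Poincaré's inequality on $B$, followed by integration from $B$ up to height $s$, gives

$$\int_{Q'}y(z,s)^2dz\le K\big(h^m\bar y_B^{\,2}+sA^2\big).$$

Sum over $Q'$. ∎

Below, *harmonic* refers to the generator of the nominal dynamics. Write $I(y)=\int_{\Gamma_g}\partial_\nu y\,e^{-V}$ for the flux at the goal. Fix a smooth cutoff $\chi_g$ that equals $1$ near $\Gamma_g$ and $0$ on the collar.

**Lemma A.4 (Flux).** *If $y\ge0$ is harmonic on $\Omega\cap\{\delta>s_0/2\}$ and vanishes on $\Gamma_g$, then $I(y)\asymp y(x_0)$. For regular $C$, $E_C\asymp\beta_C$.*

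*Proof.* Harnack's inequality gives $y\asymp y(x_0)$ on $\{\delta=s_0\}$. Compare $y$ with the harmonic function equal to $1$ there and $0$ on $\Gamma_g$. Its flux is positive by Hopf's lemma, which proves the first claim.

The function $v_C-1+\chi_g$ is an admissible variation in (5). So $E_C=-\int\nabla v_C\cdot\nabla\chi_g\,e^{-V}=I(v_C)$ by Green's identity. ∎

**Lemma A.5 (Pores at a Fixed Level).** *In the setting of Theorem VI.1, put $t=\rho\sqrt{\log N}$ and $h=\rho\log^2N$. There is $w\asymp\rho$ such that, w.h.p., $C\subset\{\delta\le t\}$ and every point of $\Gamma$ is within $h$ of a $w$-pore.*

*Proof. Unsafe-only score.* Take $w=\bar r$. The inclusion follows from (1). Each surface ball of radius $h/2$ holds at least $c\log^2N$ disjoint surface balls of radius $3w$, each of mass $O(1/N)$. By (6), one is empty except with probability $e^{-c\log^2N}$. Apply (P) and a union bound over an $h/2$-net of $\Gamma$.

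*Unsafe-safe score.* We first show that $r$ is negative. Fix a small $a>0$. The number of safe states within $a\rho$ of $\Gamma$ has mean $\asymp N(a\rho)^3\to\infty$, and its variance is at most a constant times its mean. So w.h.p. the $a\rho$-balls about all safe states cover $F$-mass at most

$$KN(a\rho)^{3+m}=Ka^{p+2},$$

with $K$ independent of $a$. Choose $a$ so that this is at most $\epsilon/4$. By independence, w.h.p. fewer than $N\epsilon/2\le n$ error states lie in these balls. By (7) and a union bound, w.h.p. every error state has another within $\rho_2=o(\rho)$. Hence $r\le-a^2\rho^2/2$. Set $w=a\rho/4$, so that $r<-5w^2$.

Any safe state $y=(z,s')$ with $s'\le w$ makes $z$ a $w$-pore. Indeed, let $x=(z',s)$ lie in its column. By (3) and $\langle\nu(z),\nu(z')\rangle\ge0$,

$$|x-y|^2=s^2+2s\langle\nu(z'),z'-y\rangle+|z'-y|^2\le s^2+5w^2.$$

Since $\min_i|x-x_i|\ge s$, we get $S(x)\ge-5w^2>r$.

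A set $B$ misses $D_G$ with probability at most $\exp(-cN\int_Bg)$. For the layer of height $w$ over a surface ball of radius $h/2$, this is at most $\exp(-cNh^mw^3)\le e^{-c\log^2N}$. A union bound over an $h/2$-net gives the pores.

Finally, take a $t/4$-net of $\bar\Omega\cap\{\delta\ge t\}$ of polynomial size. For each net point $x'$, the ball $B(x',\delta(x')/2)$ misses $D_G$ with probability at most $\exp(-cNt^{p+2})\le e^{-c\log^2N}$. So w.h.p. each $x$ with $\delta(x)\ge t$ has a safe state within distance $\delta(x)$. For such $x$, $S(x)\ge0>r$. ∎

### A. Proof of Theorem V.1

*Part (c).* Apply Lemma A.2 with $Z=\Gamma$ and $\phi_0=1$.

*Part (b).* The function $\psi$ from the same application is admissible in (5). With Lemma A.4, this gives $\beta_C\le KN^{1/m-\theta+\zeta}$ w.h.p. In particular, by Harnack's inequality, $v_C\le1/2$ on $\{\delta=s_0\}$ w.h.p.

Apply Lemma A.3 to $y=1-v_C$, with $s=s_0$ and $Q$ a small cube about a minimum of $\phi$. It gives $E_C\ge cN^{1/m-\theta\phi_1-\zeta}$ w.h.p. Use Lemma A.4, and let $\phi_1\downarrow1$ and $\zeta\downarrow0$.

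*Part (a).* Let $\mathcal E(\lambda)$ be the energy of $u_\lambda$. We first check that this nondecreasing function is right-continuous at $\lambda$. This is clear if $\lambda>\max\phi$.

Otherwise choose a smooth vector field on $\bar\Omega$, tangent to $\Gamma$ and zero near $\Gamma_g$, along which $\phi$ is nonincreasing and has derivative $-1$ near $\{\phi=\lambda\}$. For small $t>0$, its flow $\Psi_t$ maps $\{\phi<\lambda+t\}$ into $\{\phi<\lambda\}$. So $u_\lambda\circ\Psi_t$ is admissible at level $\lambda+t$, and its energy tends to $\mathcal E(\lambda)$ as $t\to0$.

For $\lambda'>\lambda$, apply Lemma A.2 to $Z=\{\phi\ge\lambda'\}$. Since $\theta\lambda'>1/m$, the energy of $\psi$ tends to zero. The function $\max(u_{\lambda'},\psi)$ is admissible in (5), so w.h.p.

$$E_C\le\mathcal E(\lambda')+o(1).\tag{8}$$

Cover $\{\phi<\lambda\}$ by countably many closed coordinate cubes contained in it. On each, Lemma A.3 applies with $\theta\phi_1-1/m+\zeta<0$. Any subsequence of sample sizes has a further subsequence along which, almost surely, each of these estimates eventually holds, as does (8) for each rational $\lambda'>\lambda$.

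Fix such a realization. The functions $v_C$ take values in $[0,1]$, vanish on $\Gamma_g$, and are harmonic outside a shrinking collar. By elliptic estimates they are precompact in $C^1(\bar\Omega\cap\{\delta\ge s\})$ for every $s>0$.

Let $v$ be a subsequential limit. By (8) and right-continuity, $v\in H^1(\Omega)$ has energy at most $\mathcal E(\lambda)$. Lemma A.3 gives $\int_Q(1-v(z,s))^2dz\le Ks$ for each cube $Q$ and all small $s$. Thus $v$ has trace $1$ on $\{\phi<\lambda\}$. The minimizer is unique, so $v=u_\lambda$.

This proves convergence in probability. Since $\lambda>1$, the set $\{\phi<\lambda\}$ is open and nonempty, and $u_\lambda(x_0)>0$ by the strong maximum principle. ∎

### B. Proof of Theorem V.2

Write $U=\Omega\setminus C$, $v=v_C$ and $E=E_C$. Integrals are with respect to $e^{-V}dx$. By Lemma A.4 it suffices to prove $\eta_C\le KE^{1+c}$ for small $E$.

Let $e(x)$ be the nominal probability of reaching the goal without touching $C$. Let $q$ be harmonic in $U$, with boundary values in $[0,1]$ that are smooth and compactly supported in $\Gamma\setminus C$, and zero on the rest of $\partial U$. Such functions increase to $q_C$. By Lemma A.4, it suffices to bound $I(q)$ uniformly.

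Both $e$ and $q$ belong to $H^1(U)$. Extended by zero on $C$, they are weak subsolutions in $\Omega$. The boundary conditions imply that $ev$ and $q(1-v)$ belong to $H^1_0(U)$.

*Step 1: a flux identity.* Put $\chi=v(1-v)$ and $\xi=1-3v^2+2v^3$, so that $\nabla\xi=-6\chi\nabla v$. Both $q\xi$ and $e\xi-\chi_g$ belong to $H^1_0(U)$. Therefore

$$\int\nabla e\cdot\nabla(q\xi)=0,\qquad\int\nabla q\cdot\nabla(e\xi)=\int\nabla q\cdot\nabla\chi_g=-I(q).$$

Subtracting gives

$$I(q)=6\int\chi\,(e\nabla q-q\nabla e)\cdot\nabla v.\tag{9}$$

This settles the case $E=0$, so assume $E>0$.

*Step 2: energy bounds.* For bounded $y,\varphi\in H^1(U)$ with $y$ harmonic and $y\varphi\in H^1_0(U)$, testing against $y\varphi^2$ gives $\int|\nabla(y\varphi)|^2=\int y^2|\nabla\varphi|^2$. With Poincaré's inequality, this yields

$$\int(ev)^2+\int\big(q(1-v)\big)^2\le KE.\tag{10}$$

Let $y\in\{e,q\}$. Taking $\varphi=\chi$ gives the first bound below. Testing against $\chi^2\min(y,t)$ and using Cauchy–Schwarz then gives the second:

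$$\int\chi^2|\nabla y|^2\le4E,\qquad\int_{\{y\le t\}}\chi^2|\nabla y|^2\le4tE.\tag{11}$$

*Step 3: one of $e,q$ is small at every point.* Consider concentric balls $B_R\subset B_{2R}\subset B_{4R}\subset\Omega$. Either $C\cup\{v\ge1/2\}$ or its complement fills at least half of $B_{2R}$. Take $y=e$ in the first case and $y=q$ in the second. By (10), the integral of $y^2$ over that part of the ball is at most $KE$.

The weak Harnack inequality [19, Theorem 8.18] bounds the infimum over $B_R$ of a nonnegative supersolution on $B_{4R}$ from below by a constant times its mean over $B_{2R}$. Applied to $\sup_{B_{4R}}y-y$, it gives

$$\sup_{B_R}y\le(1-c)\sup_{B_{4R}}y+K\sqrt{E/R^p}.\tag{12}$$

Put $R_0=E^{1/(4p)}$, and let $x\in U$ be farther than $R_0$ from $\partial\Omega$. Apply (12) about $x$ at the radii $4^{-j}R_0\ge R_0^2$, $j\ge1$. There are at least $c\log(1/E)$ steps, and each error term is at most $KE^{1/4}$. One of $e,q$ contracts in at least half of the steps, and neither supremum ever increases. Thus $\min(e,q)(x)\le KE^c$.

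Within $R_0$ of $\partial\Omega$ the same bound follows from (4), because $e\le1-u$ and $q\le u$. So $\min(e,q)\le t:=KE^{c}\le1$ throughout $U$.

*Step 4: conclusion.* Wherever $e>t$ we have $q\le t$. By (11),

$$\int\chi^2q^2|\nabla e|^2\le4tE+4t^2E\le8tE.$$

The same holds with $e$ and $q$ exchanged. Cauchy–Schwarz in (9) now gives $I(q)\le K\sqrt t\,E\le KE^{1+c/2}$. ∎

### C. Proof of Theorem VI.1

Work on the event of Lemma A.5, and write $q=q_C$. If $z$ is a $w$-pore, then $B(z,w/2)\cap\bar\Omega$ misses $C$. By the exterior ball barrier, the diffusion started at $(z,cw)$ reaches $\Gamma$ before leaving this ball with probability at least $1/2$, for a small fixed $c$. So $q(z,cw)\ge1/2$.

Take $x$ with $\delta(x)=h$, and a pore $z$ within $h$ of its projection onto $\Gamma$. Join $x$ to $(z,cw)$ by a Harnack chain in $\Omega\setminus C$. It takes $O(1)$ balls to reach $(z,h)$, then $O(\log(h/t))$ to descend to $(z,2t)$, and then $O(t/w)$ to descend the column. The total is $O(\sqrt{\log N})$. Hence $q\ge e^{-K\sqrt{\log N}}$ on $\{\delta=h\}$.

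If $\ell>s_0/2$, the theorem is trivial for large $N$. Otherwise put $H=\ell+h\le s_0$. From $\{\delta=H\}$, the nominal robot reaches $\{\delta=h\}$ with probability at least $u\ge c$. After enlarging $K$, we have $q\ge\mu:=e^{-K\sqrt{\log N}}$ on $\{\delta=H\}$.

Call the first visit to $\{\delta=H\}$ after a contact with $C$ an *attempt*. To succeed after an alert, the robot must make an attempt and then reach the goal before its next contact. During an attempt it follows the nominal dynamics.

Given the past, each attempt ends in silent failure with probability at least $\mu$. So the expected number of attempts is at most $1/\mu$. By (4), each succeeds with probability at most $KH$. The rescue probability is therefore at most $KH/\mu$, which is the stated bound after enlarging $K$. ∎

### D. Proof of Proposition VII.2

By controllability, there are $p$ bounded input perturbations supported in $[0,t_0]$ whose coefficients $\xi\in\mathbb R^p$ make the derivative of $\xi\mapsto x_\xi(t_0)$ invertible at zero. The later flow is a local diffeomorphism. So $\xi\mapsto x_\xi(t)$ is bi-Lipschitz on a small ball, uniformly over $t\ge t_0$.

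Take $\xi$ uniform on this ball. Shrink the ball until the cost is at most $J_0$ and the trajectories stay a fixed distance from $\Gamma$ before time $t_0$. For each $t\ge t_0$, $\Pr(|x_\xi(t)-z|\le2s)\le Ks^p$. Speeds are bounded, so a union bound over $O(1/s)$ times proves (ii) for small $s$. Enlarging $K_1$ covers the remaining values of $s$. ∎
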